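# A Coin-Tossing Proof of the Predictive Accuracy Bound for Averaging Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the margin bound of Langford, Seeger and Megiddo for averaging classifiers. A count of sign patterns and one coin-tossing experiment replace the PAC-Bayes theorem, the random approximation of the average, and every tail inequality except Markov's. The proof has explicit constants and treats all margins $\theta>0$ at once.

## 1. Introduction

An averaging classifier predicts by a weighted vote of base hypotheses. Schapire, Freund, Bartlett and Lee [15] showed that such a vote generalizes when it has a large margin on most training examples. Langford, Seeger and Megiddo [11] sharpened this result by replacing the logarithm of the number of hypotheses with the relative entropy between the weights and a prior.

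The known proofs first exchange the object of interest for a surrogate: a random sparse vote, a Lipschitz loss, or a member of a cover. They apply a general-purpose generalization theorem to the surrogate and then convert back. The surrogate is needed because of the examples whose margin lies between $0$ and $\theta$.

In this paper we use no surrogate. We toss $n$ fair coins, taking a training example for each head and a fresh example for each tail. Suppose a vote looks much better on the training set than it really is. Then, with probability well above $2^{-n}$, it has a large margin at every head and errs at every tail. But the examples carry no information about the coins, and votes of small relative entropy can reproduce only a few coin patterns. Comparing these two observations proves the theorem. An example of intermediate margin just counts as a lost round.

The rest of the paper contains:

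1. The setting, the earlier proofs, and two elementary facts.
2. The bound with explicit constants, and its proof.
3. An example and two further consequences of the argument.

## 2. The setting and earlier results

### 2.1 The setting

Labeled examples $z=(x,y)\in\mathcal X\times\{-1,1\}$ follow an arbitrary distribution $D$. The sample $S$ consists of $m\ge2$ independent draws from $D$. We write $\Pr_D$ for true probabilities and $\Pr_S$ for empirical frequencies.

A base hypothesis $h\in\mathcal H$ maps $\mathcal X$ into $[-1,1]$, which includes the binary case. A prior $P$ on $\mathcal H$, continuous or not, is fixed before $S$ is drawn. Each distribution $Q$ on $\mathcal H$ defines an average $f(x)=E_{h\sim Q}[h(x)]$.¹

> ¹ As usual, $(h,x)\mapsto h(x)$ is jointly measurable. Events below that quantify over $Q$ and $\theta$ are then measurable after completion. Indeed, this map involves only a countably generated $\sigma$-field on $\mathcal H$. Conditioning $dQ/dP$ on that field preserves $f$ and does not increase the relative entropy. So $Q$ may be taken from a separable $L^1$ space, where the measurable projection theorem applies.

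### 2.2 Quantities used in the proof

The *margins* of $h$ and $Q$ at $z$ are $t_h(z)=yh(x)$ and $t_Q(z)=yf(x)$. For a pair $(Q,\theta)$ with $\theta>0$, we want to compare

$$p=\Pr_D[t_Q(z)\le0]\qquad\text{and}\qquad \hat p=\Pr_S[t_Q(z)\le\theta].$$

The relative entropy is $\mathrm{KL}(Q\|P)=E_Q[\ln (dQ/dP)]$, taken to be infinite if the density does not exist. We write $\lg$ for $\log_2$.

Let $r$ be a positive integer. The pair $(Q,\theta)$ is *$r$-simple* if

$$\mathrm{KL}(Q\|P)\le r\theta^2/32 .$$

A sign vector $\sigma\in\{-1,1\}^n$ is an *$r$-pattern* on the examples $z_1,\dots,z_n$ if some $r$-simple pair satisfies, for every $i$,

$$t_Q(z_i)>\theta\ \text{ if }\sigma_i=1,\qquad t_Q(z_i)\le0\ \text{ if }\sigma_i=-1. \tag{1}$$

Different patterns may use different values of $\theta$.

### 2.3 Earlier results

Our target is Theorem 5 of [11].

**Theorem 1 (Averaging bound [11])** *Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $Q$ and every $\theta>0$ satisfy*

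$$\Pr_D[yf(x)\le0]\le\Pr_S[yf(x)\le\theta]+O\!\left(\sqrt{\frac{\theta^{-2}\,\mathrm{KL}(Q\|P)\ln m+\ln m+\ln\delta^{-1}}{m}}\right).$$

We know of three routes to bounds of this form.

- **Random sparse votes** ([11], following [15]; see also [4]). This route approximates $f$ by $N$ sampled hypotheses and uses Hoeffding's inequality twice. It then needs the PAC-Bayes theorem on $\mathcal H^N$ and a union bound over $N$ and a threshold.
- **Rademacher complexity** [10, 12]. This route uses a Lipschitz loss, the bounded differences inequality, symmetrization, the contraction principle and entropy duality. Union bounds over the margin and the relative entropy follow. In return, it removes the factor $\ln m$ from the leading term.
- **Covering numbers** ([2, 17], as noted in [11]). This route needs a covering theorem for entropy balls, symmetrization, Hoeffding's inequality and the same two union bounds.

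In their usual form, all three leave an extra term such as $\ln(1/\theta)$ or $\ln\ln(1/\theta)$, which Theorem 1 does not contain (see 4.1).

The argument closest to ours is Høgsgaard's [8], for votes over a VC class with $\hat p=0$. He applies Sauer's lemma directly to patterns of the form (1), using a ghost sample in the manner of [16] that consists entirely of errors. That way of counting is not our contribution. What we add is the experiment of Lemma 2, which handles every value of $\hat p$, and a count that is uniform in $\theta$.

Three other ideas are borrowed. Detecting a deviation through a random subsample on which every trial succeeds is the idea behind Impagliazzo and Kabanets's proof of the Chernoff bound [9]. Using random signs to rule out shattering with a margin is standard [3]. The last step of Lemma 1 is the usual passage from an exponential moment to a transportation inequality [5].

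We need two classical facts, and we prove both.

**Fact 1 (Change of measure [6])** *For bounded $X:\mathcal H\to\mathbb R$, we have $E_Q[X]\le \mathrm{KL}(Q\|P)+\ln E_P[e^X]$.*

*Proof.* We may assume the relative entropy is finite. With $q=dQ/dP$, Jensen's inequality gives $E_Q[\ln(e^X/q)]\le\ln E_Q[e^X/q]\le\ln E_P[e^X]$. ∎

A set $V\subseteq\{-1,1\}^n$ *shatters* a set $J$ of coordinates if its restrictions to $J$ include all $2^{|J|}$ sign vectors.

**Fact 2 (Sauer's lemma [14], in Pajor's form [13])** *$V$ shatters at least $|V|$ sets.*

*Proof.* This is clear if $|V|\le1$. Otherwise, split $V$ in two according to a coordinate $i$ on which it is not constant, and apply induction to both parts. A set shattered by either part omits $i$ and is shattered by $V$. A set $J$ shattered by both parts may be counted twice, since $V$ also shatters $J\cup\{i\}$. ∎

## 3. The averaging bound with explicit constants

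For orientation, consider a finite $\mathcal H$ with the uniform prior, and let $Q$ be uniform on half of $\mathcal H$. Then $(Q,\theta)$ is $r$-simple with $r$ of order $\theta^{-2}$, however large $\mathcal H$ is. We will show that the $r$-simple pairs generalize like a collection of $m^{2r}$ classifiers.

**Theorem 2 (Main theorem)** *Let $P$ be any distribution on $\mathcal H$ and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $Q$ and every $\theta>0$ satisfy*

$$\Pr_D[yf(x)\le0]\le\Pr_S[yf(x)\le\theta]+2\sqrt{\frac Lm}+\frac1m, \tag{2}$$

*where $L=\big(32\,\theta^{-2}\,\mathrm{KL}(Q\|P)+1\big)\lg(2m^2)+\lg\delta^{-1}$.*

Since $\lg(2m^2)\le3\lg m$ and $1/m\le\sqrt{L/m}$, Theorem 1 follows, with the absolute constant $3\sqrt{96/\ln2}<36$.

### 3.1 Proof of main theorem

**Lemma 1 (Counting)** *Any $n\le m$ examples carry at most $m^{2r}$ $r$-patterns.*

*Proof.* It suffices to show that the $r$-patterns shatter no set of $2r$ coordinates. Fact 2 then bounds their number by $\sum_{j<2r}\binom nj\le m^{2r}$.

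So take any examples $u_1,\dots,u_r,v_1,\dots,v_r$. We will find $s\in\{-1,1\}^r$ such that $(s,-s)$ is not an $r$-pattern on them. Put

$$X_s(h)=\sum_{j=1}^r s_j\,a_j(h),\qquad a_j(h)=\frac{t_h(u_j)-t_h(v_j)}2\in[-1,1],$$

and let $\mu_k$ be the average of $E_P[X_s^{2k}]$ over all $s$. By Markov's inequality, the condition

$$2E_P[X_s^{2k}]\le4^k\mu_k$$

fails for at most a fraction $2\cdot4^{-k}$ of the vectors $s$. These fractions sum to $2/3$, so some $s$ meets the condition for all $k\ge1$. Replacing $s$ by $-s$ if necessary, we also have $E_P[X_s]\le0$.

For every $\lambda>0$ it follows that $E_P[e^{-\lambda X_s}]\ge1$, and hence

$$E_P[e^{\lambda X_s}]\le 2E_P[\cosh(\lambda X_s)]-1\le1+\sum_{k\ge1}\frac{(2\lambda)^{2k}\mu_k}{(2k)!}=E_P\Big[\prod_{j=1}^r\cosh(2\lambda a_j)\Big]\le e^{2\lambda^2r}. \tag{3}$$

Both sides of the equality are the average of $E_P[\cosh(2\lambda X_{s'})]$ over all sign vectors $s'$. The last step is $\cosh x\le e^{x^2/2}$.

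Now suppose $(Q,\theta)$ satisfies (1) for the signs $(s,-s)$. Then $s_j\,(t_Q(u_j)-t_Q(v_j))>\theta$ for each $j$, so $E_Q[X_s]>r\theta/2$. Fact 1 and (3), with $\lambda=\theta/8$, give

$$\mathrm{KL}(Q\|P)>\frac{\lambda r\theta}2-2\lambda^2r=\frac{r\theta^2}{32}.$$

So the pair is not $r$-simple. ∎

**Lemma 2 (Coin tossing)** *Fix integers $r\ge1$ and $1\le n<m$, and let $\epsilon>0$. Call $S$ bad if some $r$-simple pair has*

$$p>\frac{m\hat p}{m-n}+\epsilon .$$

*Then $\Pr[S\text{ is bad}]\le m^{2r}\,2^{-\epsilon n}$.*

*Proof.* Assume $\epsilon\le1$, since otherwise no sample is bad. Draw $S$ and then play $n$ rounds. In round $i$, toss a fair coin $\sigma_i\in\{-1,1\}$.

- If $\sigma_i=1$, let $z_i$ be the example at a uniformly random unused position of $S$.
- If $\sigma_i=-1$, let $z_i$ be a fresh draw from $D$.

Let $W$ be the event that $\sigma$ is an $r$-pattern on $z_1,\dots,z_n$. We estimate its probability in two ways.

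Whatever the coins and the chosen positions are, $z_1,\dots,z_n$ are independent draws from $D$. So $\sigma$ is independent of $(z_1,\dots,z_n)$, and Lemma 1 gives

$$\Pr[W]\le m^{2r}\,2^{-n}.$$

Next, fix a bad $S$ and a pair $(Q,\theta)$ that makes it bad. Say that round $i$ is *won* if (1) holds at $i$ for this pair. At least $m-n$ positions of $S$ are always unused, and at most $m\hat p$ of them have margin at most $\theta$. So, given any history, the round is won with probability at least

$$\frac12\Big(1-\frac{m\hat p}{m-n}\Big)+\frac12\,p\ \ge\ \frac{1+\epsilon}2 .$$

Winning every round implies $W$. Therefore

$$\Pr[W]\ge\Pr[S\text{ is bad}]\,(1+\epsilon)^n\,2^{-n}.$$

Compare the two estimates and use $1+\epsilon\ge2^\epsilon$, which holds on $[0,1]$. ∎

*Proof of Theorem 2.* For each $r\ge1$, put

$$L_r=r\lg(2m^2)+\lg\delta^{-1},\qquad n=\big\lceil\sqrt{mL_r}\,\big\rceil,\qquad\epsilon=L_r/n .$$

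By Lemma 2, except with probability $m^{2r}2^{-L_r}=2^{-r}\delta$, every $r$-simple pair satisfies

$$\Big(1-\frac nm\Big)p\le\hat p+\epsilon. \tag{4}$$

(If $n\ge m$, then (4) holds trivially.) Since $p\le 1$, this gives

$$p-\hat p\le\frac nm+\frac{L_r}n\le2\sqrt{\frac{L_r}m}+\frac1m .$$

The exceptional probabilities sum to $\delta$. A pair of finite relative entropy is $r$-simple for $r=\lfloor32\,\theta^{-2}\,\mathrm{KL}(Q\|P)\rfloor+1$, and then $L_r\le L$. For the remaining pairs, (2) is vacuous. ∎

## 4. Implications

### 4.1 Example

Very small margins are a real part of Theorem 1. Let $\mathcal H$ be indexed by $[0,1]$ with the uniform prior. Let the left half of the interval represent a binary classifier $g$, and the right half $-g$. Give $Q$ density $1+\alpha$ on the left and $1-\alpha$ on the right, where $0<\alpha<1$, and take $\theta=\alpha/2$.

Then $f=\alpha g$ and $\mathrm{KL}(Q\|P)\le\alpha^2$. So $L\le129\lg(2m^2)+\lg\delta^{-1}$ for every $\alpha$, as it should be, since the classifier does not depend on $\alpha$.

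In contrast, the final inequality (23) of [11] is vacuous unless $N>\theta^{-2}$, and it has $3\ln(N+1)/(2m-1)$ under its square root. It therefore says nothing once $\theta\le e^{-m/3}$. The extra term is harmless when $1/\theta$ is polynomial in $m$. Our proof covers the whole stated range because the vector $s$ in Lemma 1 is chosen before $\theta$.

### 4.2 Small error rates

The same lemmas give a faster rate when $p$ is small. Apply Lemma 2 for every $r$ and every $n<m$, with $\epsilon=(L_r+\lg m)/n$. With probability at least $1-\delta$, inequality (4) then holds for all $r$ and $n$ together.

Write $L'=L+\lg m$. For $p>0$, the choice $n=\lceil\sqrt{mL'/p}\,\rceil$ gives

$$p\le\hat p+2\sqrt{\frac{pL'}m}+\frac1m .$$

In particular, $p=O(L/m)$ when $\hat p=0$. Rates of this kind are known [4, 7], but here they need no additional tool.

### 4.3 Other function classes

Lemma 2 uses nothing about averages except the number of patterns. Take any class of real-valued functions and a margin $\theta$ for which the patterns (1) never shatter $d$ coordinates. Under the usual measurability conditions, the same proof gives (2) with $L=d\lg m+\lg\delta^{-1}$.

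This has one logarithm where the covering argument of [2] has two. Recent chaining arguments [1, 18] give logarithm-free estimates for closely related quantities, with considerably longer proofs.

## 5. Conclusion and Future Work

The averaging bound follows from two observations. Votes of small relative entropy produce few sign patterns, and a vote that overfits would reproduce fair coin tosses too often. Two questions remain.

1. Our proof keeps the factor $\ln m$ of Theorem 1, which enters through Fact 2. Can an equally short argument remove it, as the Rademacher route does, while staying uniform in $\theta$?
2. The constant $32$ was chosen to keep Lemma 1 brief. How far can it be reduced?
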